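\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\var}{\mathbf{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ide}[1]{\langle #1\rangle}
\newcommand{\defi}{\stackrel{\triangle}{=}}
\newcommand{\impl}{\longrightarrow}
\newcommand{\post}{\textnormal{\textsc{post}}}
\newcommand{\ode}{\textsc{ode}}

\title{\textbf{\Large A short proof of correctness and relative completeness\\
of the POST algorithm for polynomial ODEs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

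\begin{document}
\maketitle

\begin{abstract}
Boreale's \post\ algorithm takes a system of polynomial ordinary differential equations (\ode s), a polynomial template, and an ideal $I_0$ of polynomials vanishing on an algebraic set $\psi$ of initial states. His main theorem says that it returns instances of the template that vanish along every trajectory from $\psi$, together with the smallest ideal that contains them and is closed under the Lie derivative. When $I_0$ is the whole vanishing ideal of $\psi$, it returns all such instances. We give a short, self-contained proof of this theorem, for the unmodified algorithm. The stopping test makes the current ideal closed under differentiation, and this ideal lies in $I_0$ by construction. These two facts replace the stabilization lemma on which the original proof rests. Termination takes one application of Hilbert's basis theorem, which bounds the number of iterations independently of $\psi$ and $I_0$. No dimension argument and no elimination order are needed.
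\end{abstract}

\noindent\textbf{Keywords}: Polynomial differential equations, strongest postconditions, invariant ideals, templates.

\section{Introduction}\label{sec:intro}
One way to verify a continuous or hybrid system is to find polynomial equations that hold along all of its trajectories. Let $F$ be a polynomial vector field and $\psi\subseteq\reals^N$ an algebraic set of initial states, the \emph{precondition}. The polynomials that vanish on every trajectory from $\psi$ form an ideal $I_\psi$, which describes the strongest algebraic \emph{postcondition}. In practice one looks for the members of $I_\psi$ of a prescribed shape, such as those of degree at most three. The shape is given by a \emph{template} $\pi$, a polynomial with unknown coefficients.

Boreale's \post\ algorithm \cite{Bor20} addresses this problem. It works modulo an ideal $I_0$ of polynomials vanishing on $\psi$. At step $i$ it holds a space $V_i$ of surviving coefficient vectors, and the ideal $J_i$ generated by the corresponding instances of $\pi$ and their Lie derivatives up to order $i$. It stops the first time that a step changes neither of them. The main theorem of \cite{Bor20} states that the surviving instances belong to $I_\psi$, and that none is missed if $I_0$ is the whole vanishing ideal of $\psi$. It also identifies the final ideal as the smallest \emph{invariant} ideal, that is, ideal closed under the Lie derivative, containing these instances.

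The delicate point is that the sequence $J_0,J_1,\dots$ is not monotone: each step adds a derivative, but may also discard instances. One has to exclude that an instance which survives until the stop would be discarded later. The proof in \cite{Bor20}, like its predecessor for a single initial state \cite{Bor19}, does this with a stabilization lemma. That lemma shows, by a simultaneous induction on the two sequences, that both stay constant after the stop.

We show that there is no need to follow the sequences beyond the stop. The stopping test says that the derivatives of the generators of the current ideal lie in that ideal, which is therefore invariant. Its generators were selected to lie in $I_0$. Hence all derivatives of all its elements vanish on $\psi$, and this is soundness. We also shorten two other steps. A single polynomial identity among the derivatives of $\pi$ stops both sequences at once, and the degree analysis of remainders in \cite{Bor20} turns out not to be needed for the theorem. The ingredients are classical, and the contribution is the shorter route through them.

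\paragraph{Structure of the paper}
Sections \ref{sec:prel} and \ref{sec:ASA} fix the notation and list the textbook facts we use. Section \ref{sec:post} contains the algorithm and the entire proof of the main theorem. Section \ref{sec:discussion} compares this proof with the original one, and Section \ref{sec:concl} credits earlier work. Appendix \ref{app:proofs} proves two consequences of the main theorem.

\section{Preliminaries}\label{sec:prel}

\paragraph{Polynomial \ode s}
Throughout, $\xx=(x_1,\dots,x_N)$ and $F=(f_1,\dots,f_N)\in\reals[\xx]^N$ are fixed. The \emph{trajectory} from $v\in\reals^N$ is the solution $\xx(t;v)$ of $\dot\xx=F(\xx)$, $\xx(0)=v$, on an open interval $D_v$ containing $0$. By Cauchy's theorem on analytic differential equations, it is a real analytic function of $t$ \cite[Ch.~1]{CL}. In \cite{Bor20}, $D_v$ is the interval of convergence of the Taylor series at $0$; the choice of interval will not matter. Recall that an analytic function on $D_v$ is identically zero if and only if its derivatives of all orders $j\geq0$ vanish at $0$.

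\paragraph{Lie derivatives}
For a polynomial $p$, let $\lie(p)\defi\sum_{i=1}^N f_i\,\partial p/\partial x_i$ and $p^{(j)}\defi\lie^j(p)$. The map $\lie$ is linear and satisfies $\lie(hp)=\lie(h)p+h\lie(p)$. The chain rule gives
\begin{equation}\label{eq:chain}
\frac{d^j}{dt^j}\,p(\xx(t;v))\Big|_{t=0}=p^{(j)}(v)\qquad(j\geq0).
\end{equation}

\paragraph{Algebraic Geometry preliminaries}
We write $\ide P$ for the ideal generated by a set of polynomials $P$, and $\var(P)$ for the set of their common real zeros, an \emph{algebraic variety}. The ideal of all polynomials vanishing on a set $A\subseteq\reals^N$ is $\Id(A)$.

Given a monomial order and a finite set $G$ of nonzero polynomials, call a polynomial \emph{reduced} if none of its monomials is divisible by the leading monomial of an element of $G$. We use two facts about real polynomial rings in finitely many variables.
\begin{itemize}
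\item \emph{Division} \cite[Ch.~2, \S3]{Cox}. The division algorithm produces from any $q$ a reduced polynomial $r=q\bmod G$ such that $q-r\in\ide G$.
\item \emph{Hilbert's basis theorem} \cite[Ch.~2, \S5]{Cox}. Every ascending chain of ideals is eventually constant.
\end{itemize}
A finite generating set $G$ of an ideal $I$ is a \emph{Gr\"obner basis} if the leading monomial of each nonzero element of $I$ is divisible by that of some element of $G$. In that case, $0$ is the only reduced element of $I$.

\section{Algebraic safety assertions and invariants}\label{sec:ASA}
We follow the terminology of \cite{Bor20}. For varieties $\psi,\phi\subseteq\reals^N$, the \emph{safety assertion} $\psi\impl[F]\,\phi$ holds if $\xx(t;v)\in\phi$ for all $v\in\psi$ and $t\in D_v$. A variety $\chi$ with $\chi\impl[F]\,\chi$ is an \emph{algebraic invariant}.

The \emph{strongest postcondition} $\phi_\psi$ of $\psi$ is the intersection of all varieties $\phi$ for which the assertion holds, and
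\[
I_\psi\defi\Id(\phi_\psi).
\]
The \emph{relativized strongest postcondition problem} asks for $P\cap I_\psi$, given $\psi$ and a set of polynomials $P$. Dually, the \emph{weakest precondition} of $\phi$ is the largest variety $\psi$ for which the assertion holds.

\section{The \post\ algorithm}\label{sec:post}

\paragraph{Polynomial templates}
Let $\pa=(a_1,\dots,a_n)$ be new variables, the \emph{parameters}. A \emph{template} \cite{San04} is a polynomial $\pi=\sum_{l=1}^n a_lp_l\in\reals[\pa,\xx]$ with $p_l\in\reals[\xx]$. For $\lambda\in\reals^n$, substituting $\lambda$ for $\pa$ is a ring homomorphism $\reals[\pa,\xx]\to\reals[\xx]$, written $q\mapsto q[\lambda]$. For $U\subseteq\reals^n$ we put $q[U]\defi\{q[\lambda]:\lambda\in U\}$, so that the template describes the set $P=\pi[\reals^n]$. The formula defining $\lie$ also makes sense on $\reals[\pa,\xx]$. It does not involve $\pa$, and therefore
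\[
\pi^{(j)}[\lambda]=(\pi[\lambda])^{(j)}.
\]

\paragraph{The algorithm}
The input consists of a variety $\psi$, a template $\pi$, and a Gr\"obner basis $G\subseteq\reals[\xx]$ of an ideal $I_0\subseteq\Id(\psi)$. Division in $\reals[\pa,\xx]$ may use any monomial order extending the one chosen for $G$; in \cite{Bor20} it is lexicographic, with the parameters first. Let $r_j\defi\pi^{(j)}\bmod G$, and for $i\geq0$ let
\begin{align*}
V_i&\defi\{\lambda\in\reals^n: r_j[\lambda]=0\text{ for }0\leq j\leq i\},\\
S_i&\defi\{\pi^{(j)}[\lambda]:\lambda\in V_i,\ 0\leq j\leq i\},\qquad J_i\defi\ide{S_i}.
\end{align*}
The algorithm stops at the least $m\geq 0$ such that
\begin{equation}\label{eq:stop}
V_{m+1}=V_m\quad\text{and}\quad J_{m+1}=J_m,
\end{equation}
and returns $\post_F(\psi,\pi)\defi(V_m,J_m)$.

Two standard lemmas express $I_\psi$ and $V_i$ in terms of ideal membership.

\begin{lemma}\label{lemma:taylor}
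For $p\in\reals[\xx]$, the following are equivalent: \emph{(i)} $p\in I_\psi$; \emph{(ii)} $p$ vanishes along every trajectory from $\psi$; \emph{(iii)} $p^{(j)}\in\Id(\psi)$ for all $j\geq0$.
\end{lemma}
\begin{proof}
Condition (i) says that the variety $\var(\{p\})$ contains $\phi_\psi$. This is (ii), because $\phi_\psi$ is the smallest variety containing the trajectories from $\psi$. Since $p(\xx(t;v))$ is analytic in $t$, (ii) and (iii) are equivalent by \eqref{eq:chain}.
\end{proof}

\begin{lemma}\label{lemma:rem}
$V_i=\{\lambda\in\reals^n:\pi^{(j)}[\lambda]\in I_0\text{ for }0\leq j\leq i\}$. In particular, $J_i\subseteq I_0$.
\end{lemma}
\begin{proof}
Write $\pi^{(j)}-r_j=\sum_{g\in G}h_g\,g$ and substitute $\lambda$, to get $\pi^{(j)}[\lambda]-r_j[\lambda]\in I_0$. Every monomial of $r_j[\lambda]$ divides a monomial of $r_j$, so $r_j[\lambda]$ is reduced. Hence $\pi^{(j)}[\lambda]\in I_0$ iff $r_j[\lambda]\in I_0$ iff $r_j[\lambda]=0$.
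\end{proof}

\paragraph{Results}
The main theorem, Theorem 1 of \cite{Bor20}, refers to the following notion.\footnote{Statement numbers refer to the extended version of \cite{Bor20}. Its Theorem 1 is printed with the hypothesis $I_0\subseteq I_\psi$, while its algorithm and its proof use $I_0\subseteq\Id(\psi)$. Since $I_\psi\subseteq\Id(\psi)$, our statement covers both readings.}

\begin{definition}[invariant ideal]
An ideal $J\subseteq\reals[\xx]$ is \emph{invariant} if $\lie(J)\subseteq J$.
\end{definition}

\begin{theorem}[correctness and relative completeness]\label{th:main}
Let $\psi$ be an algebraic variety, $G$ a Gr\"obner basis of an ideal $I_0\subseteq\Id(\psi)$, and $\pi$ a template. Then \post\ terminates, and $(V,J)=\post_F(\psi,\pi)$ satisfies:
\begin{itemize}
\item[(a)] $\pi[V]\subseteq\pi[\reals^n]\cap I_\psi$, with equality if $I_0=\Id(\psi)$;
\item[(b)] $J$ is the smallest invariant ideal containing $\pi[V]$, and $J\subseteq I_\psi$.
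\end{itemize}
\end{theorem}
\begin{proof}
\emph{Termination.} By Hilbert's basis theorem in $\reals[\pa,\xx]$, there is $k\geq0$ with
\begin{equation}\label{eq:hilbert}
\pi^{(k+1)}\in\ide{\pi^{(0)},\dots,\pi^{(k)}}.
\end{equation}
Substituting any $\lambda\in V_k$ gives $\pi^{(k+1)}[\lambda]\in J_k\subseteq I_0$. So $V_{k+1}=V_k$ by Lemma \ref{lemma:rem}, and then $J_{k+1}=\ide{S_k\cup\pi^{(k+1)}[V_k]}=J_k$. The algorithm thus stops at some $m\leq k$.

\emph{Part (b).} The first equality in \eqref{eq:stop} gives $\lie(S_m)\subseteq S_{m+1}$, and the second gives $S_{m+1}\subseteq J$. Hence, for all $s\in S_m$ and $h\in\reals[\xx]$,
\[
\lie(hs)=\lie(h)\,s+h\,\lie(s)\in J.
\]
The elements of $J$ are sums of such products $hs$, so $J$ is invariant. It contains $\pi[V]$, and any invariant ideal containing $\pi[V]$ contains $S_m$, hence $J$. Finally, if $p\in J$ then
\[
p^{(j)}\in J\subseteq I_0\subseteq\Id(\psi)\qquad\text{for all }j\geq0,
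\]
so $p\in I_\psi$ by Lemma \ref{lemma:taylor}.

\emph{Part (a).} By (b), $\pi[V]\subseteq J\subseteq I_\psi$. Conversely, let $I_0=\Id(\psi)$ and $\pi[\lambda]\in I_\psi$. Every $\pi^{(j)}[\lambda]$ lies in $I_0$ by Lemma \ref{lemma:taylor}, so $\lambda\in V$ by Lemma \ref{lemma:rem}.
\end{proof}

This completes the proof of the main theorem. The stabilization lemma of \cite{Bor20} now becomes a consequence of it, namely part (a) of the next corollary.

\begin{corollary}[the stopping index]\label{cor:stop}
Under the hypotheses of Theorem \ref{th:main}:
\begin{itemize}
\item[(a)] $V_i=V$ and $J_i=J$ for all $i\geq m$;
\item[(b)] $m$ is the least $i$ such that $J_i$ is invariant;
\item[(c)] $m$ is bounded by a number that depends only on $F$ and $\pi$.
\end{itemize}
\end{corollary}

\begin{example}
The running example of \cite{Bor20} has $F=(y^2,xy)$, $\psi=\var(\{x-y\})$ and $I_0=\Id(\psi)=\ide{x-y}$, with $\pi$ describing all polynomials of degree at most $2$. By Lemma \ref{lemma:rem}, $\pi[V_0]$ consists of the multiples of $x-y$ of degree at most $2$, so $J_0=\ide{x-y}$. This ideal is invariant, as $\lie(x-y)=-y(x-y)$. Hence $m=0$ and the output is $(V_0,J_0)$.
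\end{example}

\begin{example}
Both equalities in \eqref{eq:stop} are needed. Take $\dot x=1$, $\psi=\{0\}$ and $I_0=\ide x$, so that $I_\psi=\{0\}$. For $\pi=a_1x^2$ we have $V_1=V_0=\reals$. For $\pi=a_1x+a_2x^2$ we have $J_1=\ide{x^2,2x}=\ide x=J_0$. In either case, stopping at $0$ would wrongly accept $x^2$.
\end{example}

Theorem 2 of \cite{Bor20}, which describes the zero set of $J$, also follows in a few lines. Its proof and that of Corollary \ref{cor:stop} are in Appendix \ref{app:proofs}.

\begin{theorem}[largest invariant and weakest precondition]\label{th:pre}
Under the hypotheses of Theorem \ref{th:main}, let $\phi=\var(\pi[V])$. Then $\var(J)$ is both the largest algebraic invariant contained in $\phi$ and the weakest precondition of $\phi$.
\end{theorem}

\section{Discussion}\label{sec:discussion}
We compare the proof above with that of \cite{Bor20} on three points.

\paragraph{Stabilization}
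The original proof obtains soundness from the equalities $V_m=V_{m+j}$ for all $j$. These come from Lemma 4 of \cite{Bor20}, the most involved step of that proof. Its induction establishes three things at each stage: that $\pi^{(m+j+1)}[V_m]\subseteq J_m$, that the next vector space is unchanged, and that the next ideal is unchanged. Invariance of $J$ is checked separately, after part (a). Here invariance comes first, and soundness is read off from $J\subseteq I_0$. The induction disappears, and parts (a) and (b) involve no $V_i$ or $J_i$ beyond $i=m+1$. Part (b) is also visibly independent of the equality in (a), which the original proof of (b) quotes and which is asserted only for $I_0=\Id(\psi)$.

\paragraph{Termination}
The original argument has two stages. The spaces $V_i$ are eventually constant by finite dimensionality; from then on the ideals $J_i$ ascend, and Hilbert's theorem applies. Relation \eqref{eq:hilbert} yields both halves of \eqref{eq:stop} at once. It mentions neither $\psi$ nor $I_0$, which is why the resulting bound is uniform.

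\paragraph{Linearity}
Lemma 3 of \cite{Bor20} proves that the remainders $r_j$ are linear in $\pa$, by comparing multidegrees in an elimination order. This is used to show that the $V_i$ are vector spaces, and hence for termination. Our proof uses neither the special order nor linearity. Indeed, it applies word for word to any $\pi\in\reals[\pa,\xx]$, although the $V_i$ need not then be vector spaces.

Linearity remains useful for an implementation, and for templates it can be seen directly. If $\pi=\sum_l a_lp_l$, put $r'_j=\sum_l a_l\,(p_l^{(j)}\bmod G)$. For each $\lambda$, the polynomial $(r_j-r'_j)[\lambda]$ is reduced and lies in $I_0$, so it is zero. Thus $r_j=r'_j$.

\section{Conclusion and related work}\label{sec:concl}
We have proved that \post\ terminates and is correct for every $I_0\subseteq\Id(\psi)$, and is complete relative to the template for $I_0=\Id(\psi)$. The external inputs are polynomial division, Hilbert's basis theorem and the analyticity of trajectories. The algorithm is unchanged, and so is its cost, including that of computing $\Id(\psi)$ when completeness is wanted.

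The algorithm and Theorems \ref{th:main} and \ref{th:pre} are due to Boreale \cite{Bor20}. The case of a single initial state is \cite[Th.~5.3]{Bor19}, which likewise rests on a stabilization lemma \cite[Lemma 5.2]{Bor19}. These are the only earlier proofs known to us, and we have kept several of their steps. Our Lemma \ref{lemma:taylor} combines Lemmas 1 and 2 of \cite{Bor20}. Our Lemma \ref{lemma:rem} uses the substitution argument from the second half of the proof of Lemma 3 there. The checks of invariance and minimality on generators appear in Boreale's proof of part (b). What we add is the observation that these checks, together with $J_i\subseteq I_0$, already give soundness, and that \eqref{eq:hilbert} triggers the stopping test.

Certifying polynomial equations by an invariant ideal that vanishes on the initial states is a well established principle. See Sankaranarayanan \cite{San10}, Ghorbal and Platzer \cite{GP14}, and Boreale \cite[Th.~4.5 and \S5.1]{Bor19}, who applies it to test a single polynomial. In differential algebra, the set $\{p: p^{(j)}\in I\text{ for all }j\}$ of Lemma \ref{lemma:taylor} is known as the largest differential ideal contained in $I$; see Bardavid \cite[\S2.6]{Bar10}, who follows Keigher.

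The idea of applying Hilbert's theorem with the parameters treated as variables is also known. Liu, Zhan and Zhao use it for \ode s in their parametric rank theorem \cite[Th.~16]{LZZ}, which is the closest precedent for \eqref{eq:hilbert}. For programs, it is used by M\"uller-Olm and Seidl \cite{MOS} and by Bayarmagnai, Mohammadi and Pr\'ebet \cite{BMP}. In those works the algorithms themselves operate in the larger ring. Here relation \eqref{eq:hilbert} serves only in the proof, and \post\ still computes its Gr\"obner bases in $\reals[\xx]$.

\begin{thebibliography}{99}

\bibitem{Bar10} C. Bardavid. Vector fields and differential schemes. arXiv:1011.1806, 2010.

\bibitem{BMP} E. Bayarmagnai, F. Mohammadi, R. Pr\'ebet. Algebraic tools for computing polynomial loop invariants. \emph{ISSAC 2024}. arXiv:2405.09232.

\bibitem{Bor19} M. Boreale. Algebra, coalgebra, and minimization in polynomial differential equations. \emph{Logical Methods in Computer Science} 15(1), 2019. Conference version in \emph{FoSSaCS 2017}. arXiv:1710.08350.

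\bibitem{Bor20} M. Boreale. Complete algorithms for algebraic strongest postconditions and weakest preconditions in polynomial ODEs. \emph{Science of Computer Programming} 193, 2020. Extended version of a paper in \emph{SOFSEM 2018}. arXiv:1708.05377.

\bibitem{CL} E. A. Coddington, N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{Cox} D. Cox, J. Little, D. O'Shea. \emph{Ideals, Varieties, and Algorithms}, 3rd edition. Springer, 2007.

\bibitem{GP14} K. Ghorbal, A. Platzer. Characterizing algebraic invariants by differential radical invariants. \emph{TACAS 2014}.

\bibitem{LZZ} J. Liu, N. Zhan, H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. \emph{EMSOFT 2011}. Numbering as in arXiv:1102.0705.

\bibitem{MOS} M. M\"uller-Olm, H. Seidl. Computing polynomial program invariants. \emph{Information Processing Letters} 91(5), 2004.

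\bibitem{San10} S. Sankaranarayanan. Automatic invariant generation for hybrid systems using ideal fixed points. \emph{HSCC 2010}.

\bibitem{San04} S. Sankaranarayanan, H. Sipma, Z. Manna. Constructing invariants for hybrid systems. \emph{HSCC 2004}.

\end{thebibliography}

\appendix
\section{Remaining proofs of Section \ref{sec:post}}\label{app:proofs}

\begin{proof}[Proof of Corollary \ref{cor:stop}]
(a) Let $i\geq m$. As $J$ is invariant, $\pi^{(j)}[V]\subseteq J\subseteq I_0$ for all $j$. By Lemma \ref{lemma:rem}, $V\subseteq V_i\subseteq V_m=V$. It follows that $S_m\subseteq S_i\subseteq J$, and so $J_i=J$.

(b) The ideal $J_m$ is invariant by Theorem \ref{th:main}. If $J_i$ is invariant, then $\pi^{(i+1)}[V_i]\subseteq J_i\subseteq I_0$. As in the proof of termination, this gives $V_{i+1}=V_i$ and $J_{i+1}=J_i$. Hence $m\leq i$.

(c) The least $k$ satisfying \eqref{eq:hilbert} is such a bound.
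\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pre}]
Fix $v\in\reals^N$ and apply Lemma \ref{lemma:taylor} to the variety $\{v\}$. By (ii), $I_{\{v\}}$ consists of the polynomials vanishing along the trajectory from $v$. By (iii), it is the largest invariant ideal contained in $\Id(\{v\})$. Since $J$ is the smallest invariant ideal containing $\pi[V]$,
\[
\pi[V]\subseteq I_{\{v\}}\iff J\subseteq I_{\{v\}}\iff J\subseteq\Id(\{v\}).
\]
These conditions say, in order, that the trajectory from $v$ stays in $\phi$, that it stays in $\var(J)$, and that $v\in\var(J)$. The equivalence of the first and third shows that $\var(J)$ is the weakest precondition of $\phi$. The equivalence of the second and third shows that it is an algebraic invariant, and it lies in $\phi$ because $\pi[V]\subseteq J$. Any algebraic invariant $\chi\subseteq\phi$ satisfies $\chi\impl[F]\,\phi$, and is therefore contained in $\var(J)$.
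\end{proof}

\end{document}
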